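# Optimal Pufferfish Private Learning under Square-Summable Correlations: A Reduction to Differential Privacy and the Price of Exact Rényi Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Pufferfish privacy protects secrets against adversaries who exploit correlations between records, but its cost in machine learning is poorly understood. We determine this cost for correlations that are only square-summable. In this regime one secret can shift a count by order $\sqrt n$, so differential privacy alone does not protect it. Let $B$ bound the sum of squared influences of a secret on the records. We prove that any differentially private algorithm with a small constant budget becomes $(\varepsilon,\delta)$-Pufferfish private when it runs on a single random sample of $m\asymp\varepsilon^2n/(B\log(1/\delta))$ records. This gives adaptive composition with no graphical assumption. Conversely, Pufferfish privacy forces a group privacy bound that grows like the square root of the group size. The two results show that the minimax excess risk of $d$-dimensional convex optimization is $\Theta\big(1/\sqrt m+\sqrt{d\log(1/\delta)}/m\big)$. Finally, the failure probability $\delta$ is essential: exact Rényi Pufferfish privacy needs $\tilde\Theta(Bd^2)$ records, whereas its approximate version needs $\tilde\Theta(B\sqrt d)$.

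## 1 Introduction

Differential privacy (DP) limits what an output reveals through a person's own record. When records are correlated, the same information can leak through other records. Pufferfish privacy (Kifer & Machanavajjhala, 2014) accounts for this by comparing the output distributions conditioned on two values of a secret, for every prior in a given class.

Using this definition in machine learning is difficult, because it does not compose in general. Pierquin et al. (2024) introduced Rényi Pufferfish privacy, generalized the Wasserstein mechanism of Song et al. (2017), and proposed an analysis of noisy gradient descent in which the privacy loss is a *sum of squared correlations*. Their analysis needs an additional independence assumption (Section 5.3), but it raises a natural question. **If only the squares of the correlations are summable, how accurately can one learn?**

Existing general results are suited to summable correlations. Ghosh & Kleinberg (2017) convert pure DP into inferential privacy under a Dobrushin-type condition. Bai et al. (2026) obtain composition by applying group privacy to strongly influenced records and charging the worst-case joint influence on the others. Other recent work improves noise calibration (Ding et al., 2026) or uses a sliced privacy definition (Zhang & Vorobeychik, 2025). To our knowledge, no optimal learning rate was known for square-summable correlations.

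The obstacle appears when a secret biases every record by $1/\sqrt n$. A guarantee that covers all DP algorithms on the full dataset must then divide the budget by $\sqrt n$. The resulting error is of order $\sqrt{d/n}/\varepsilon$, which is vacuous for $d\ge n$.

We answer the question through the following contributions:

- We prove a reduction from Pufferfish privacy to DP (Theorem 3.2). A sample is drawn once, and any adaptive sequence of DP computations can then be run on it. The constants do not depend on the alphabet, and no graphical structure or bound on likelihood ratios is needed.
- We prove a converse, *square-root group privacy* (Theorem 4.1). It turns any Pufferfish mechanism into a DP algorithm on nearly the same number of records as that sample.
- We obtain the minimax excess risk of convex optimization up to absolute constants, jointly in $n,d,B,\varepsilon$ and $\delta$ (Theorem 5.1). The term of order $n^{-1/2}$ does not depend on the dimension.
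- We show that, at constant accuracy and budget, exact Rényi Pufferfish privacy needs as many records as pure Pufferfish privacy, up to logarithms (Theorem 5.2).

| | Pure | Rényi | Approximate |
|---|---|---|---|
| DP (Bassily et al., 2014; Mironov, 2017) | $d$ | $\sqrt d$ | $\sqrt d$ |
| Pufferfish (this paper) | $Bd^2$ | $Bd^2$ | $B\sqrt d$ |

*Table 1. Records needed for a small constant excess risk, up to logarithms. Here $\varepsilon$ and the Rényi order are constant, $B\ge1$, $\delta=n^{-4}$ and $d\gtrsim\log n$.*

The main technical step is an induction in which the privacy guarantee for the later draws supplies the boundedness needed to analyze the current draw. Several ingredients have precedents. Sampling before a DP computation yields zero-knowledge privacy (Gehrke et al., 2012), which compares the output to a raw sample. That comparison is insufficient here, since a raw sample may disclose the secret with probability far above $\delta$. Viewing a DP algorithm as a log-Lipschitz function follows Ghosh & Kleinberg (2017). Revealing coordinates in random order is standard for spin systems (Anari et al., 2020; Chen et al., 2024). Our lower bounds use fingerprinting (Bun et al., 2014; Steinke & Ullman, 2017) and packing (Hardt & Talwar, 2010).

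Complete proofs are in the appendix.

## 2 Pufferfish Privacy with Square-Summable Correlations

The dataset is $X=(X_1,\dots,X_n)\in\mathcal X^n$, where $\mathcal X$ is a finite set of any size. We allow one more finite-valued variable $X_0$, which the mechanism does not read and which can represent a global attribute. It is constant unless stated otherwise. A prior $\theta$ is a law of $(X_0,\dots,X_n)$.

A *conditioning* is an event $\tau=\{X_u=x_u\text{ for }u\in\Lambda\}$ of positive probability. Two conditionings are *adjacent* if they have the same $\Lambda$ and differ in exactly one coordinate. That coordinate is the secret, and the others are the adversary's side information.

**Definition 2.1** (Pufferfish privacy). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-Pufferfish private (PP) for a class $\Theta$ if, for all $\theta\in\Theta$, all adjacent $\tau,\tau'$ and all events $E$,
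$$\Pr(\mathcal M(X)\in E\mid\tau)\le e^\varepsilon\Pr(\mathcal M(X)\in E\mid\tau')+\delta .$$
It is $(\alpha,\varepsilon)$-Rényi Pufferfish private (RPP) if the Rényi divergence of order $\alpha$ between these conditional laws is always at most $\varepsilon$.

Throughout, $L=\log(1/\delta)$, and $c,C$ denote positive absolute constants.

Pierquin et al. (2024) also define $(\alpha,\varepsilon,\delta)$-approximate RPP, where an event of probability $\delta$ may be discarded on each side. They show that it implies $(\varepsilon+L/(\alpha-1),2\delta)$-PP. Conversely, $(\varepsilon,\delta)$-PP implies $(\infty,\varepsilon,\delta)$-approximate RPP, by the decomposition of Kairouz et al. (2015). Our results for $(\varepsilon,\delta)$-PP therefore apply to approximate RPP of any order $\alpha\ge1+L/\varepsilon$, up to doubling $\varepsilon$ and $\delta$.

We measure correlation by its effect on the *expectation* of a linear query, as in the expected value mechanism of Chen & Ohrimenko (2023). For $\varphi:[n]\times\mathcal X\to\mathbb R$, let $f_\varphi(X)=\sum_{u=1}^n\varphi(u,X_u)$.

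**Definition 2.2** (The class $\Theta(K,B)$). A prior belongs to $\Theta(K,B)$ if, for all adjacent $\tau,\tau'$ and all $\varphi$,
$$\big|\mathbb E[f_\varphi\mid\tau]-\mathbb E[f_\varphi\mid\tau']\big|\le2K\|\varphi\|_\infty+\sqrt{2B\big(\mathbb E[f_{\varphi^2}\mid\tau]+\mathbb E[f_{\varphi^2}\mid\tau']\big)} .$$

Independent records lie in $\Theta(1,0)$. In general, $K$ accounts for a few strongly influenced records and $B$ for diffuse correlation. Write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

**Proposition 2.3** (Square-summable influences). *Let $P_u,Q_u$ be the laws of $X_u$ given $\tau$ and $\tau'$. Suppose that for every adjacent pair there is $I\subseteq[n]$ with*
$$\sum_{u\in I}\mathrm{TV}(P_u,Q_u)\le K,\qquad\sum_{u\notin I}H^2(P_u,Q_u)\le B .$$
*Then $\theta\in\Theta(K,B)$.*

The inequality of Definition 2.2 is already necessary for answering a single query without bias at the corresponding noise level.

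**Proposition 2.4** (Necessity). *Suppose that for every $\varphi$ and arbitrarily small $\varepsilon$, some $(2,\varepsilon)$-RPP mechanism for $\{\theta\}$ has, on every dataset $x$, mean $f_\varphi(x)$ and variance at most $(4K^2\|\varphi\|_\infty^2+2Bf_{\varphi^2}(x))/\varepsilon$. Then $\theta\in\Theta(K,B)$.*

**Running examples.** The following memberships are verified in Appendix A.

**Example 1** (Naive Bayes). The record $X_1$ is uniform on $\{a,b\}$. The others are conditionally independent, with laws $P_u$ if $X_1=a$ and $Q_u$ if $X_1=b$. If $\sum_uH^2(P_u,Q_u)\le B$, the prior lies in $\Theta(2,B)$. For instance, signs with conditional mean $X_1/\sqrt n$, where $X_1=\pm1$, give $B=2$. Their sum is shifted by about one standard deviation in either direction, so noise of size $o(\sqrt n)$ does not hide $X_1$.

**Example 2** (Squared correlations). The records are binary. Under every conditioning, each free record $X_v$ takes both values with probability at least $b$, and its squared correlations with the other free records sum to at most $\eta$. Then $\theta\in\Theta(1,2\eta/b)$. The correlation bound holds whenever the conditional correlation matrices have norm at most $\eta$, which is spectral independence (Anari et al., 2020).

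**Example 3** (Ising models). Let $\theta(x)\propto\exp(\frac12\langle x,Jx\rangle+\langle h,x\rangle)$ on $\{\pm1\}^n$, with $0\preceq J\preceq\gamma I$, $\gamma<1$ and any $h$. Then $\theta\in\Theta(1,\gamma^2/(1-\gamma)^2)$. After a diagonal shift, this covers with high probability the Sherrington–Kirkpatrick model at inverse temperature below $1/4$. There $\sum_u|J_{uv}|$ is of order $\sqrt n$, and Dobrushin's condition fails.

**Example 4** (A global attribute). Given $X_0=i$, the records are i.i.d. with law $P^{(i)}$, and $H(P^{(i)},P^{(j)})\le\eta$ for all $i,j$. Then $\theta\in\Theta(1,n\eta^2)$. Here both the attribute and the individual records are secrets.

## 3 A General Mechanism from Differential Privacy

We first bound the cost of drawing one record. We write $P\varphi$ for an expectation and call $\max g-\min g$ the oscillation of $g$.

**Lemma 3.1** (One-draw inequality). *Let $P,Q$ be distributions on a finite set, let $\kappa,\beta,\omega\in[0,\frac12]$, and let $\lambda\in(0,\frac12]$. Suppose that for all $\varphi$,*
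$$|P\varphi-Q\varphi|\le\kappa\|\varphi\|_\infty+\sqrt{\beta(P\varphi^2+Q\varphi^2)} .\tag{1}$$
*Let $g$ and $h$ be functions on the supports of $P$ and $Q$ respectively, each with oscillation at most $\omega$. If $g\le A+(1-\lambda)h$ on the common support, then*
$$\log Pe^g\le A+(1-\lambda)\log Qe^h+8\kappa\omega+12\beta/\lambda .$$

The lemma resembles the Hölder inequality for the Rényi divergence of order $1/\lambda$. However, that divergence may be infinite under (1), and the bound on the oscillation takes its place. In our application, the oscillation has two sources. The drawn record is an input of the algorithm, and DP controls this effect. It also changes the law of the later draws, and the Pufferfish guarantee for those draws controls this effect. An induction then gives the following result.

**Theorem 3.2** (Reduction to DP). *Let $\varepsilon,\varepsilon_0>0$ satisfy $\varepsilon_0+2\varepsilon\le\frac12$, and let $\delta\in(0,\frac12]$. Let $\mathcal A$ be an $(\varepsilon_0,\varepsilon_0\delta)$-DP algorithm on $\mathcal X^m$, for replacement of one input. Draw $I_1,\dots,I_m$ uniformly from $[n]$, independently of each other and of the data. If*
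$$96\,m\left(K\Big(1+\frac{\varepsilon_0}\varepsilon\Big)+\frac{BL}{\varepsilon^2}\right)\le n,\tag{2}$$
*then $\mathcal M(X)=\mathcal A(X_{I_1},\dots,X_{I_m})$ is $(\varepsilon,\delta)$-PP for $\Theta(K,B)$.*

The mechanism depends on the priors only through $K$ and $B$. Since $\mathcal A$ can output the transcript of an interactive analysis, every composition theorem for DP applies inside it.

**Corollary 3.3** (Adaptive composition). *Let $\varepsilon\le\frac18$, $\delta\le1/e$ and $K\le B/\varepsilon$. Draw one sample of size $m\le\varepsilon^2n/(192BL)$ as above. Any adaptive sequence of computations on this sample that is $(\frac14,\frac\delta4)$-DP in total is $(\varepsilon,\delta)$-PP for $\Theta(K,B)$.*

For instance, one may release $T$ adaptively chosen queries of $\ell_2$ sensitivity one with Gaussian noise of standard deviation $C\sqrt{TL}$. The sample size does not depend on $T$, and no convexity or hidden state is required. The same sample must be reused: fresh samples would eventually reveal the sum in Example 1.

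## 4 Square-Root Group Privacy

Discarding most of the data may seem wasteful. We now show that every mechanism for $\Theta(K,B)$ is subject to a comparable restriction.

Changing $k$ records one at a time takes $k$ steps. We can instead move all their laws simultaneously along Hellinger geodesics. This takes about $\sqrt{k/B}$ steps, and each step is a secret pair of Example 1.

**Theorem 4.1** (Square-root group privacy). *Let $\mathcal M$ be $(\varepsilon,\delta)$-PP for $\Theta(2,B)$, and let $N$ be a positive even integer. Let $Y,Y'$ be random datasets, each with independent records, that have the same deterministic first record. If the laws $P_u,Q_u$ of $Y_u,Y'_u$ satisfy $\sum_uH^2(P_u,Q_u)\le BN^2/2$, then for every event $E$,*
$$\Pr(\mathcal M(Y)\in E)\le e^{N\varepsilon}\big(\Pr(\mathcal M(Y')\in E)+\delta/\varepsilon\big).$$
*In particular, this holds for fixed datasets that share their first record and differ in at most $BN^2/4$ others.*

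**Corollary 4.2** (Reduction from DP). *Let $\varepsilon\le\frac18$, $B\ge2\varepsilon$, $N=2\lfloor1/(2\varepsilon)\rfloor$, $k=\lfloor BN^2/4\rfloor$ and $n=1+km$, so that $m=\Theta(\varepsilon^2n/B)$. Let $\mathcal M$ be as in Theorem 4.1. The algorithm that repeats each of its $m$ inputs $k$ times, prepends a fixed record and runs $\mathcal M$ is $(1,3\delta/\varepsilon)$-DP. For any loss with values in $[0,1]$, its worst-case excess empirical risk exceeds that of $\mathcal M$ by at most $2/n$.*

Corollaries 3.3 and 4.2 apply to every learning problem with bounded loss. Up to $2/n$, the optimal Pufferfish excess empirical risk on $n$ records lies between two DP quantities at constant budget. The lower one is the excess empirical risk on $\Theta(\varepsilon^2n/B)$ records. The upper one is the excess population risk on $\Theta(\varepsilon^2n/(BL))$ records.

## 5 Application to Convex Optimization

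Let $\ell(\cdot,x)$ be convex and $1$-Lipschitz on the Euclidean unit ball of $\mathbb R^d$, and let $F_x(w)=\frac1n\sum_u\ell(w,x_u)$. The *excess risk* of a mechanism is
$$\max_{x\in\mathcal X^n}\Big(\mathbb E\,F_x(\mathcal M(x))-\min_{\|w\|\le1}F_x(w)\Big).$$
For each alphabet and loss, take the infimum of this quantity over $(\varepsilon,\delta)$-PP mechanisms for $\Theta(K,B)$. Let $\mathcal E$ be the supremum of these infima.

### 5.1 The Minimax Rate

**Theorem 5.1** (Optimal excess risk). *Let $n\ge C$, $\frac1n\le\varepsilon\le\frac18$, $0<\delta\le n^{-4}$, $2\le K\le B/\varepsilon$ and $d\ge CL$. Put $m_*=\varepsilon^2n/(BL)$. Then*
$$\mathcal E=\Theta\left(\min\left\{1,\ \frac1{\sqrt{m_*}}+\frac{\sqrt{dL}}{m_*}\right\}\right)
=\Theta\left(\min\left\{1,\ \frac{\sqrt{BL}}{\varepsilon\sqrt n}+\frac{B\sqrt d\,L^{3/2}}{\varepsilon^2n}\right\}\right),$$
*with absolute constants. The upper bound holds for every $d$. The lower bound holds for a linear loss, even if only $X_1$ must be protected and only against the priors of Example 1.*

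The optimal mechanism is noisy stochastic gradient descent on one sample, with the loss smoothed if necessary.

Under DP, the optimal excess empirical risk is $\tilde\Theta(\sqrt d/(\varepsilon n))$ (Bassily et al., 2014). Diffuse correlation changes this rate in two ways. It adds a term of order $n^{-1/2}$ that is free of the dimension, and it turns the factor $1/\varepsilon$ into $1/\varepsilon^2$. For constant $B$ and $\varepsilon$, learning remains possible up to dimension nearly $n^2$, as it is for independent records.

### 5.2 The Price of Exact Rényi Guarantees

For independent records, the Gaussian mechanism attains the $\sqrt d$ rate with an exact Rényi guarantee. No mechanism does so here.

**Theorem 5.2** (Exact RPP). *Let $n\ge2$, $K\ge2$, $B>0$, $\alpha>1$ and $\lambda=1-1/\alpha$. Suppose that $d\ge96/\lambda$ and $\varepsilon\le d/16$. There is a linear loss for which every $(\alpha,\varepsilon)$-RPP mechanism for $\Theta(K,B)$ has excess risk at least*
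$$c\min\{1,\ \lambda^2Bd^2/n\}.$$
*Conversely, let $n,\varepsilon,K,B$ be as in Theorem 5.1. For every $d$ and every loss, some $(\varepsilon,0)$-PP mechanism, which is $(\alpha,\varepsilon)$-RPP for all $\alpha$, has excess risk*
$$O\left(\frac{\sqrt{Bd\log n}}{\varepsilon\sqrt n}+\frac{Bd^2\log^{3/2}n}{\varepsilon^2n}\right).$$

The lower bound uses a prior under which the secret spreads to $k$ records with probability $\exp(-O(\sqrt{k/B}))$. For $k\approx Bd^2$, this event has probability $e^{-\Theta(d)}$. An approximate guarantee can ignore it, but a Rényi divergence cannot.

### 5.3 Relation to Privacy Amplification by Iteration

The dataset dependent amplification theorem of Pierquin et al. (2024) involves only the marginal law of each record given the secret. These marginals do not determine the privacy loss.

Let $\xi$ be a uniform sign, and let the data be $(\xi,\xi)$ under one secret and $(\xi,-\xi)$ under the other. Use the contractive update $w\mapsto w+x$ with Gaussian noise, started at zero. All marginal Wasserstein distances vanish, so the stated bound is zero. Yet the final iterate is $2\xi$ plus noise in one case and pure noise in the other.

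Their argument requires the next record to be independent of the current iterate given the secret. Definition 2.2 handles dependence by requiring the influence bound after conditioning on other records. None of our proofs uses their amplification theorem.

## 6 Conclusion

Square-summable correlations suffice for Pufferfish private learning with adaptive composition. For convex optimization, $n$ such records are worth $\Theta(\varepsilon^2n/(B\log(1/\delta)))$ independent samples under DP with a constant budget. Exact Rényi guarantees are polynomially more expensive.

Our lower bounds are minimax over a class of priors, and a single known prior may permit better accuracy. We also assume an influence bound for all values of a record and all side information, which excludes unbounded Gaussian priors. Extending the reduction to bounds that hold only for typical side information remains open.

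## Impact Statement

These results allow existing DP software to protect secrets in correlated data. The protection depends on valid values of $K$ and $B$, and on drawing the sample once and keeping it confidential.

## A Properties of $\Theta(K,B)$ (Section 2)

### A.1 Proof of Proposition 2.3

The indices in $I$ contribute at most $2K\|\varphi\|_\infty$. For the others, factor $P_u-Q_u=(\sqrt{P_u}-\sqrt{Q_u})(\sqrt{P_u}+\sqrt{Q_u})$. The Cauchy–Schwarz inequality over $(u,x)$ gives
$$\Big|\sum_{u\notin I}\sum_x(P_u-Q_u)(x)\varphi(u,x)\Big|^2\le B\sum_{u,x}2(P_u+Q_u)(x)\varphi(u,x)^2 .\qquad\square$$

### A.2 Proof of Proposition 2.4

The $\chi^2$ divergence between the two output laws is at most $e^\varepsilon-1$. By Cauchy–Schwarz (the Hammersley–Chapman–Robbins bound) and the law of total variance,
$$\big(\mathbb E[f_\varphi|\tau]-\mathbb E[f_\varphi|\tau']\big)^2\le(e^\varepsilon-1)\Big(\operatorname{Var}(f_\varphi|\tau')+\frac{4K^2\|\varphi\|_\infty^2+2B\,\mathbb E[f_{\varphi^2}|\tau']}\varepsilon\Big).$$
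Let $\varepsilon\to0$ and take square roots. $\square$

### A.3 The Running Examples

We apply Proposition 2.3. Let $v$ be the coordinate where $\tau$ and $\tau'$ differ. The other conditioned records contribute zero, so only free records need attention.

**Example 1.** Take $I=\{1,v\}$. For a free $u\notin I$, both conditional laws are mixtures of the two component laws of $X_u$. Their mass functions lie pointwise between those of the components. Their Hellinger distance is therefore at most that of the components.

**Example 2.** Take $I=\{v\}$ and condition on the common part of $\tau,\tau'$. Let $R_u$ be the resulting law of $X_u$, and let $\pi,1-\pi$ be the probabilities of the two values of $X_v$. For binary variables,
$$\pi\chi^2(P_u\|R_u)+(1-\pi)\chi^2(Q_u\|R_u)=\operatorname{Corr}(X_u,X_v)^2 .$$
The bound $H^2\le\chi^2$, the triangle inequality and Cauchy–Schwarz give $H^2(P_u,Q_u)\le\operatorname{Corr}(X_u,X_v)^2/(\pi(1-\pi))$. Sum over $u$ and use $\pi(1-\pi)\ge b/2$. Finally, a correlation matrix $\Gamma$ satisfies $\sum_u\Gamma_{uv}^2=(\Gamma^2)_{vv}\le\|\Gamma\|$.

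**Example 3.** We use Theorem 1 of Eldan et al. (2022): if $0\preceq J\preceq\gamma I$ with $\gamma<1$, then for every field $h$ and every function $f$,
$$(1-\gamma)\operatorname{Var}f\le\sum_u\mathbb E\operatorname{Var}(f\mid X_{-u}).$$

Take $I=\{v\}$, and let $F$ be the set of free records. The two conditional laws are Ising models with interaction $J_{FF}$ and fields $h'+tJ_{Fv}$ at $t=\pm1$. For $t\in[-1,1]$, let $\Sigma_t$ be the covariance matrix and $D_t$ its diagonal. The inequality above, applied to linear functions, gives $\Sigma_t\preceq D_t/(1-\gamma)$.

The mean vector has derivative $\Sigma_tJ_{Fv}$. Hence the vector of square roots of all single-record probabilities moves at Euclidean speed
$$\tfrac12\|D_t^{-1/2}\Sigma_tJ_{Fv}\|\le\frac{\|D_t^{1/2}J_{Fv}\|}{2(1-\gamma)}\le\frac\gamma{2(1-\gamma)} .$$
Integrating over $[-1,1]$ gives $\sum_{u\in F}H^2(P_u,Q_u)\le\gamma^2/(1-\gamma)^2$.

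**Example 4.** Take $I=\{v\}\cap[n]$. The conditional laws of a free record are mixtures of the $P^{(i)}$, and $H^2$ is jointly convex. $\square$

## B The General Mechanism (Section 3)

### B.1 Proof of Lemma 3.1

The supports share a point $o$. Otherwise, (1) applied to $\varphi=\pm1$ on the two supports would give $2\le\kappa+\sqrt{2\beta}\le\frac32$.

Adding a constant to $h$ and adjusting $A$, we may assume that $Qe^{(1-\lambda)h}=1$. Define $f=(1-\lambda)h$ on the support of $Q$, and $f=(1-\lambda)h(o)+\omega$ elsewhere. Then $g\le A+f$ on the whole support of $P$: outside the common support, use $g\le g(o)+\omega$.

The oscillation of $f$ is at most $2\omega$ and $Qe^f=1$, so $|f|\le2\omega$. Put $\varphi=e^f-1$. Then
$$Q\varphi=0,\qquad\|\varphi\|_\infty\le M:=e^{2\omega}-1\le\min\{4\omega,\ e-1\}.$$

**Upper bound on $Pe^g$.** Let $V=Q\varphi^2$ and $V'=P\varphi^2$. Applying (1) to $\varphi^2$ gives
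$$V'-V\le\kappa M^2+M\sqrt{\beta(V'+V)}\le\kappa M^2+\tfrac12\beta M^2+\tfrac12(V'+V).$$
Thus $V'+V\le4V+(2\kappa+\beta)M^2$. Now apply (1) to $\varphi$, and use $\beta(2\kappa+\beta)\le(\kappa+\beta)^2$:
$$\log Pe^g\le A+P\varphi\le A+(2\kappa+\beta)M+2\sqrt{\beta V}.\tag{3}$$

**Lower bound on $Qe^h$.** Let $s=1/(1-\lambda)\in(1,2]$. On $(-1,e-1]$, the second derivative of $(1+t)^s$ is at least $s(s-1)/e$. Therefore
$$Qe^h=Q(1+\varphi)^s\ge1+\frac{s(s-1)V}{2e}.$$
The last fraction is at most $2$, and $\log(1+t)\ge t/2$ on $[0,2]$. Since $s-1\ge\lambda$,
$$(1-\lambda)\log Qe^h\ge\frac{\lambda V}{4e}.\tag{4}$$

Subtract (4) from (3), and use $2\sqrt{\beta V}-\lambda V/(4e)\le4e\beta/\lambda$. The remainder is at most
$$8\kappa\omega+(e-1)\beta+4e\beta/\lambda\le8\kappa\omega+12\beta/\lambda.\qquad\square$$

### B.2 Proof of Theorem 3.2

Fix a prior in $\Theta(K,B)$ and an output event $E$. Define
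$$G(z)=\delta+(1-\delta)\Pr(\mathcal A(z)\in E)\in[\delta,1].$$
Since $\varepsilon_0\delta\le(e^{\varepsilon_0}-1)\delta$, DP gives $G(z)\le e^{\varepsilon_0}G(z')$ whenever $z,z'$ differ in one entry.

For $0\le j\le m$, any $z\in\mathcal X^j$ and any conditioning $\tau$, let
$$g_j(\tau,z)=\log\mathbb E\big[G(z,X_{I_{j+1}},\dots,X_{I_m})\mid\tau\big]\in[-L,0].$$
Changing one entry of $z$ changes $g_j(\tau,z)$ by at most $\varepsilon_0$.

Write $P_\tau(u,x)=\Pr(X_u=x\mid\tau)/n$ and $\tau^{u,x}=\tau\cap\{X_u=x\}$, and let $zx$ denote concatenation. Conditioning on the next draw gives
$$e^{g_j(\tau,z)}=\sum_{(u,x):\,P_\tau(u,x)>0}P_\tau(u,x)\,e^{g_{j+1}(\tau^{u,x},\,zx)}.\tag{5}$$

For adjacent $\tau,\tau'$, Definition 2.2 says that $P_\tau,P_{\tau'}$ satisfy (1) with $\kappa=2K/n$ and $\beta=2B/n$. Set
$$\lambda=\frac\varepsilon{2L},\qquad\omega=\varepsilon_0+2\varepsilon,\qquad a=8\kappa\omega+\frac{12\beta}\lambda .$$
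The hypotheses ensure that $\kappa,\beta,\lambda,\omega\le\frac12$. Moreover, by (2),
$$ma=\frac\varepsilon2\cdot\frac mn\Big(32K\Big(2+\frac{\varepsilon_0}\varepsilon\Big)+\frac{96BL}{\varepsilon^2}\Big)\le\frac\varepsilon2 .$$

We prove by backward induction on $j$ that, for all adjacent $\tau,\tau'$ and all $z$,
$$g_j(\tau,z)\le(m-j)a+(1-\lambda)g_j(\tau',z).\tag{6}$$
Since $g_j\ge-L$ and adjacency is symmetric, (6) implies
$$|g_j(\tau,z)-g_j(\tau',z)|\le ma+\lambda L\le\varepsilon.\tag{7}$$

For $j=m$, the function $g_m=\log G$ is nonpositive and does not depend on $\tau$, so (6) holds. Now assume (6), and hence (7), at level $j+1$. We check the hypotheses of Lemma 3.1 for $P=P_\tau$, $Q=P_{\tau'}$ and
$$g(u,x)=g_{j+1}(\tau^{u,x},zx),\qquad h(u,x)=g_{j+1}(\tau'^{\,u,x},zx).$$

*Oscillation.* The number $e^{g_{j+1}(\tau,zx)}$ is a weighted average over $y$ of $e^{g_{j+1}(\tau^{u,y},zx)}$. Each conditioning $\tau^{u,y}$ is equal or adjacent to $\tau^{u,x}$. Hence (7) gives
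$$|g(u,x)-g_{j+1}(\tau,zx)|\le\varepsilon .$$
The term $g_{j+1}(\tau,zx)$ does not depend on $u$ and varies by at most $\varepsilon_0$ with $x$. So $g$ has oscillation at most $\omega$, and the same holds for $h$.

*Common support.* If $(u,x)$ lies in both supports, then $u$ is not the coordinate where $\tau,\tau'$ differ. So $\tau^{u,x}$ and $\tau'^{\,u,x}$ are adjacent, and (6) gives $g\le(m-j-1)a+(1-\lambda)h$ there.

Lemma 3.1 and (5) now give (6) at level $j$.

Let $p,p'$ be the probabilities of $\{\mathcal M(X)\in E\}$ given $\tau,\tau'$. At $j=0$, (7) gives $\delta+(1-\delta)p\le e^\varepsilon(\delta+(1-\delta)p')$. Since $e^\varepsilon-1\le\frac12\le1-\delta$, we obtain $p\le e^\varepsilon p'+\delta$. $\square$

### B.3 Proof of Corollary 3.3

Take $\varepsilon_0=\frac14$. Then $K(1+\varepsilon_0/\varepsilon)\le K/\varepsilon\le BL/\varepsilon^2$, so (2) holds. $\square$

## C Square-Root Group Privacy (Section 4)

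### C.1 Proof of Theorem 4.1

The unit vectors $\sqrt{P_u}$ and $\sqrt{Q_u}$ form an angle $\vartheta_u\le\pi/2$. Since $H(P_u,Q_u)=2\sin(\vartheta_u/2)$, we have $\vartheta_u^2\le2H^2(P_u,Q_u)$.

Divide the arc between these vectors into $N$ equal parts. The division points have nonnegative coordinates, so their squares are laws $P_u^0=P_u,\dots,P_u^N=Q_u$. For each $i$,
$$\sum_uH^2(P_u^i,P_u^{i+1})\le\sum_u\vartheta_u^2/N^2\le B .$$

Let $a$ be the common first record and choose $b\ne a$; the case $|\mathcal X|=1$ is trivial. Let $Y^i$ have first record $a$ for even $i$ and $b$ for odd $i$. Its other records are independent with laws $P_u^i$. As $N$ is even, $Y^0$ and $Y^N$ are distributed as $Y$ and $Y'$.

The equal mixture of the laws of $Y^i$ and $Y^{i+1}$ is a prior of Example 1. Conditioning on $X_1$ recovers the two components, so
$$\Pr(\mathcal M(Y^i)\in E)\le e^\varepsilon\Pr(\mathcal M(Y^{i+1})\in E)+\delta .$$
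Iterate, and use $\sum_{i<N}e^{i\varepsilon}\le e^{N\varepsilon}/\varepsilon$. For the last claim, distinct point masses have $H^2=2$. $\square$

### C.2 Proof of Corollary 4.2

We have $3/(4\varepsilon)\le N\le1/\varepsilon$ and $B/\varepsilon^2\ge16$. Thus $k\ge1$ and $k=\Theta(B/\varepsilon^2)$. Changing one input changes $k$ records, so Theorem 4.1 gives $(1,e\delta/\varepsilon)$-DP. The empirical risks of the original and repeated datasets differ uniformly by at most $1/n$. $\square$

## D Convex Optimization (Section 5)

All lower bounds use the alphabet $\{0\}\cup\{\pm1/\sqrt d\}^d\cup\{\pm e_1,\dots,\pm e_d\}$ and the loss $\ell(w,x)=-\langle w,x\rangle$. On a dataset with mean $\bar x$, the excess risk of $w$ is $\|\bar x\|-\langle w,\bar x\rangle$.

### D.1 Proof of Theorem 5.1: Upper Bound

We use the following theorem of Bassily et al. (2019, Section 4). Let $\varepsilon_0\le1$ and $\delta_0\le1/m^2$. For any convex $1$-Lipschitz loss on the unit ball, there is an $(\varepsilon_0,\delta_0)$-DP algorithm whose expected excess population risk, on $m$ i.i.d. samples from any distribution, is
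$$O\Big(\frac1{\sqrt m}+\frac{\sqrt{d\log(1/\delta_0)}}{\varepsilon_0m}\Big).$$

If $m_*<192$, output $0$, which has excess risk at most $1$. Otherwise run this algorithm with $(\varepsilon_0,\delta_0)=(\frac14,\frac\delta4)$ on a sample of size $\lfloor m_*/192\rfloor$. Corollary 3.3 gives privacy. For a fixed dataset $x$, the sample is i.i.d. from the empirical distribution, whose population risk is $F_x$. This gives the risk bound. $\square$

### D.2 Proof of Theorem 5.1: Lower Bound

Note that $B/\varepsilon^2\ge16$ and $L\ge4\log n$. Let $N$ be the largest even integer not exceeding $L/(4\varepsilon)$, so that $N\ge L/(8\varepsilon)$. Since $e^{N\varepsilon}\delta/\varepsilon\le\delta^{3/4}n\le n^{-2}$, Theorem 4.1 gives
$$\Pr(\mathcal M(Y)\in E)\le e^{L/4}\Pr(\mathcal M(Y')\in E)+n^{-2}\tag{8}$$
whenever its hypothesis holds for this $N$.

We will use the following consequence twice. Suppose that $T\le2$ and $\Pr(T>s)\le e^{L/4}e^{-Ds^2/2}+n^{-2}$ for all $s>0$. Taking $s=2\sqrt{L/D}$ gives
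$$\mathbb ET\le s+2\Pr(T>s)\le2\sqrt{L/D}+4n^{-2}.\tag{9}$$

**Step 1: the term $\sqrt{dL}/m_*$.** Set
$$k=\min\{\lfloor BN^2/4\rfloor,\ n-1\},\qquad r=\min\Big\{\Big\lfloor\tfrac1{24}\sqrt{d/L}\Big\rfloor,\ \Big\lfloor\frac{n-1}k\Big\rfloor\Big\}.$$
Both are at least $1$ when $C$ is large enough.

Draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, draw $Z_1,\dots,Z_r\in\{\pm1\}^d$ independently, with independent coordinates and mean $\mu$. The dataset contains $k$ copies of each $Z_i/\sqrt d$. All other records, including the first, are zero. Let $w$ be the output and $S=\sum_iZ_i$.

Put $T_i=\langle w,Z_i-\mu\rangle/\sqrt d$, which is at most $2$. Let $w'$ be the output when the copies of $Z_i/\sqrt d$ are replaced by zeros. Given $\mu$, it is independent of $Z_i$, so Hoeffding's inequality gives
$$\Pr\big(\langle w',Z_i-\mu\rangle/\sqrt d>s\big)\le e^{-ds^2/2}.$$
Apply (8) for fixed $(\mu,Z_1,\dots,Z_r)$, and then average. By (9),
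$$\mathbb ET_i\le t:=2\sqrt{L/d}+4n^{-2}.$$
Our choice of $r$ ensures that $(r+2)t\le3rt\le\frac14+\frac{12}n\le\frac12$.

The uniform prior satisfies $\mathbb E[\mu\mid Z_1,\dots,Z_r]=S/(r+2)$. Also, $w$ is independent of $\mu$ given the $Z_i$. This gives the fingerprinting identity
$$\sqrt d\sum_i\mathbb ET_i=\mathbb E\langle w,S-r\mu\rangle=\frac2{r+2}\,\mathbb E\langle w,S\rangle .$$
Hence $\mathbb E\langle w,S\rangle\le r\sqrt d/4$. On the other hand, by Jensen's inequality,
$$\mathbb E\|S\|\ge\mathbb E\|S\|_1/\sqrt d\ge r\,\mathbb E\|\mu\|_1/\sqrt d=r\sqrt d/2 .$$
Since $\bar x=kS/(n\sqrt d)$, the average excess risk is at least
$$\frac{kr}{4n}\ge c\min\Big\{1,\frac{BN^2}n\sqrt{\frac dL}\Big\}\ge c'\min\Big\{1,\frac{\sqrt{dL}}{m_*}\Big\}.$$
If $m_*\le dL$, then $1/\sqrt{m_*}\le\sqrt{dL}/m_*$ and the proof is complete.

**Step 2: the term $1/\sqrt{m_*}$.** Assume that $m_*>dL$. Set $r=\lceil64L\rceil\le d$ and $\gamma^2=BN^2/(2n)$. Then
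$$\frac L{128\,m_*}\le\gamma^2\le\frac L{32\,m_*}\le1 .$$

Draw $\sigma$ uniformly from $\{\pm1\}^r$, viewed as a vector of $\mathbb R^d$. The first record is zero. The others are i.i.d. given $\sigma$, and equal $\pm e_j$ with probability $(1\pm\gamma\sigma_j)/(2r)$ for $j\le r$. This law is within squared Hellinger distance $\gamma^2$ of the law with $\gamma=0$. Thus (8) applies for each fixed $\sigma$.

When $\gamma=0$, the output $w'$ is independent of $\sigma$, so $\Pr(\langle w',\sigma\rangle/\sqrt r>s)\le e^{-rs^2/2}$. By (9), the actual output $w$ satisfies
$$\mathbb E\langle w,\sigma\rangle/\sqrt r\le\tfrac14+4n^{-2}\le\tfrac12 .$$

We have $\mathbb E[\bar x\mid\sigma]=\rho\sigma/\sqrt r$, where $\rho=(1-\frac1n)\gamma/\sqrt r\ge c/\sqrt{m_*}$. By conditional independence, $\mathbb E\|\bar x-\mathbb E[\bar x\mid\sigma]\|\le n^{-1/2}$. Therefore
$$\mathbb E\big[\|\bar x\|-\langle w,\bar x\rangle\big]\ge\rho-\frac\rho2-\frac1{\sqrt n}.$$
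Finally, $n/m_*=BL/\varepsilon^2\ge64\log n$. So $n^{-1/2}\le\rho/4$ for $n\ge C$, and the excess risk is at least $\rho/4$. $\square$

### D.3 Proof of Theorem 5.2: Lower Bound

**The prior.** Fix $z\in\{\pm1/\sqrt d\}^d$ and let $s=\sqrt{B/(50n)}$. The record $X_1$ is uniform on $\{0,z\}$. If $X_1=0$, all records are zero. If $X_1=z$, draw $U$ with density proportional to $e^{-t/s}$ on $[0,\frac12]$. Given $U$, the other records independently equal $z$ with probability $U^2$, and zero otherwise.

**The prior belongs to $\Theta(2,B)$.** Suppose that $X_1=z$, that $k$ other records are known to equal $z$, and that $l$ are known to be zero. A free record then equals $z$ with probability
$$p(k,l)=\frac{M_{2k+2}}{M_{2k}}\le\frac14,\qquad M_j=\int_0^{1/2}t^je^{-t/s}(1-t^2)^l\,dt .$$

We use a classical moment inequality (Karlin et al., 1961; Borell, 1973): if $f$ is integrable and log-concave on $[0,\infty)$, then the sequence $\frac1{j!}\int t^jf(t)\,dt$ is log-concave in $j\ge0$.

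It follows that $\rho_j=M_{j+1}/((j+1)M_j)$ is nonincreasing. Moreover $\rho_0\le s$, because multiplying an exponential density by a nonincreasing function cannot increase its mean. From $p(k,l)=(2k+1)(2k+2)\rho_{2k}\rho_{2k+1}$ we obtain
$$p(0,l)\le2s^2,\qquad p(1,l)\le12s^2,\qquad\sqrt{p(k+1,l)}-\sqrt{p(k,l)}\le3s .\tag{10}$$

Write $p=p(k,l)$, $p_+=p(k+1,l)$ and $p_-=p(k,l+1)$. Cauchy–Schwarz gives $p_+\ge p$, and total probability gives $p=pp_++(1-p)p_-$. Hence
$$0\le\sqrt p-\sqrt{p_-}\le\frac{p-p_-}{\sqrt p}=\frac{\sqrt p}{1-p}(p_+-p)\le\tfrac23\big(\sqrt{p_+}-\sqrt p\big)\le2s .$$
In particular, $0\le\sqrt{p_+}-\sqrt{p_-}\le5s$.

Now let $\tau,\tau'$ be adjacent and differ at $v$, and take $I=\{1,v\}$. Let $q,q'$ be the conditional probabilities that a free record outside $I$ equals $z$.

- If both conditionings fix some record to $z$, both force $X_1=z$. Then $\{q,q'\}=\{p_+,p_-\}$ for some $k,l$.
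- Otherwise, one conditioning fixes only zeros and the other fixes exactly one $z$. Then $q,q'\le12s^2$ by (10).

In both cases $|\sqrt q-\sqrt{q'}|\le5s$. Since $q,q'\le\frac14$, the squared Hellinger distance is at most $2(\sqrt q-\sqrt{q'})^2\le50s^2=B/n$. Proposition 2.3 gives membership in $\Theta(2,B)$.

**Privacy forces error.** Let $\mathcal M$ have excess risk $\eta$, and let $E_z=\{w:\langle w,z\rangle\ge\frac12\}$. By Hoeffding's inequality and averaging over $z$, we can choose $z$ with
$$\Pr(\mathcal M(0,\dots,0)\in E_z)\le e^{-d/8}.$$
We use the prior associated with this $z$. By Hölder's inequality, $D_\alpha(P\|Q)\le\varepsilon$ implies $P(E)\le(e^\varepsilon Q(E))^\lambda$ (Mironov, 2017). Thus
$$\Pr(\mathcal M(X)\in E_z\mid X_1=z)\le e^{-\lambda d/16}.\tag{11}$$

Let $u_0=\sqrt{8\eta}$. If $u_0>\frac14$, then $\eta>1/128$ and we are done. Otherwise,
$$\Pr(U\ge u_0)=\frac{e^{-u_0/s}-e^{-1/(2s)}}{1-e^{-1/(2s)}}\ge\tfrac12e^{-u_0/s}.$$

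A binomial variable is at least the floor of its mean with probability at least $\frac12$. So, given $U\ge u_0$ and counting $X_1$, the fraction $t$ of records equal to $z$ is at least $U^2/2\ge4\eta$ with probability at least $\frac12$.

On such a dataset, the excess risk of $w$ is $t(1-\langle w,z\rangle)$. By Markov's inequality, the output lies in $E_z$ with probability at least $\frac12$. The left side of (11) is therefore at least $\frac18e^{-u_0/s}$, and
$$u_0\ge s(\lambda d/16-\log8)\ge s\lambda d/32 .$$
Hence $\eta=u_0^2/8\ge c\lambda^2Bd^2/n$. $\square$

### D.4 Proof of Theorem 5.2: Upper Bound

We use the standard device of mixing with a uniform output. Let $\mathcal W$ be a $\frac1n$-net of the unit ball with $|\mathcal W|\le(3n)^d$. Run the mechanism of Appendix D.1 with $\delta=\varepsilon n^{-4}(3n)^{-d}$, so that $L=O(d\log n)$, and round its output to $\mathcal W$. With probability $1/n$, replace the result by a uniform point of $\mathcal W$.

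For adjacent conditionings, let $p,p'$ be the probabilities of a given point before this replacement. We have $p\le e^\varepsilon p'+\delta$ and $\delta\le(e^\varepsilon-1)/(n|\mathcal W|)$. Hence
$$\Big(1-\frac1n\Big)p+\frac1{n|\mathcal W|}\le e^\varepsilon\Big[\Big(1-\frac1n\Big)p'+\frac1{n|\mathcal W|}\Big],$$
which is $(\varepsilon,0)$-PP. Rounding and replacement add at most $3/n$ to the excess risk. Substituting $L=O(d\log n)$ into the upper bound of Theorem 5.1 completes the proof. $\square$
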